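\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Rinf}{\RR\cup\{+\infty\}}
\newcommand{\Lnat}{{L$^{\natural}$}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Note on the Geodesic Property of Steepest Descent:\\
Characterization and Optimal Number of Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murota and Shioura proved that steepest descent follows a shortest path to a
minimizer of a semi-strictly quasi \Lnat-convex function on $\Z^n$.
We characterize, by two ordinal conditions, all functions that have this
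geodesic property on every \Lnat-convex set. In particular, on a connected
domain, quasi convexity is needed only for pairs at distance two.
We also show that, if the domain is known and the minimizer is unique and
within distance $R$ of the initial vector, then $O(n\log R)$ steepest
directions suffice to find it. This is optimal for large $R$, whereas steepest
descent itself is optimal among deterministic algorithms for $R\le n$.
\end{abstract}

\section{Results}

We strengthen the theorem of Murota--Shioura \cite{MS23} on the exact number of
iterations of the steepest descent algorithm. Its hypothesis is replaced by a
strictly weaker one, which is necessary and sufficient for the conclusion to
hold under all \Lnat-convex constraints, and every intermediate vector is shown
to be optimal within its distance from the initial vector.
We then reduce the number of local minimizations from linear to logarithmic in
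the distance to a minimizer, and prove lower bounds on this number.

\medskip

Let $N=\{1,\dots,n\}$, let $e_X$ be the characteristic vector of a set $X$, and
let $\1$ be the all-one vector. For $p,q\in\Z^n$ we put
$\|q\|_\infty^{\pm}=\max\{0,\pm q(1),\dots,\pm q(n)\}$ and
\[
 d(p,q)=\|q-p\|_\infty^++\|q-p\|_\infty^-,\qquad
 B_k(p)=\{q\in\Z^n\mid d(p,q)\le k\}.
\]
Vectors at distance one are called \emph{neighbors}, and paths and
connectedness refer to this adjacency. Thus $B_1(p)$ consists of the vectors
$p\pm e_X$ with $X\subseteq N$. The \emph{midpoints} of $p$ and $q$ are
$\lceil (p+q)/2\rceil$ and $\lfloor (p+q)/2\rfloor$.
A nonempty set $D\subseteq\Z^n$ is \emph{\Lnat-convex} if it is described by
inequalities of the forms $\pm p(i)\le c$ and $p(i)-p(j)\le c$
(see \cite[Chapter 5]{Mbook}). For $g:\Z^n\to\Rinf$, we write $\dom g$ for the
set on which $g$ is finite, and $g_D$ for the function equal to $g$ on $D$ and
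to $+\infty$ elsewhere. Minimizers are always required to have finite value.
If $g$ has a minimizer, $\mu(p)$ denotes the distance from $p$ to $\arg\min g$.

\medskip
\noindent{\bf Algorithm} {\sc SteepestDescent}\\
Step 0: Start with $p:=p^\circ$.\\
Step 1: Choose any minimizer $p'$ of $g$ over $B_1(p)$.\\
Step 2: Return $p$ if $g(p')=g(p)$.\\
Step 3: Replace $p$ by $p'$ and repeat from Step 1.
\medskip

The algorithm is well defined whenever $B_1(p^\circ)$ meets $\dom g$, and we
call such a $p^\circ$ \emph{admissible}. Let $p_k$ be the vector after $k$
iterations, where $p_0=p^\circ$ and the sequence stays constant after
termination. The algorithm is \emph{exact} for $(g,p^\circ)$ if every run,
however ties are broken, returns a minimizer in iteration $\mu(p^\circ)+1$.
We say that $g$ has the \emph{geodesic property} if this is so for all
admissible $p^\circ$.

Exactness for \Lnat-convex functions was proved in \cite{MS14}, sharpening a
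bound of Kolmogorov--Shioura \cite{KS09}. The extension in
\cite[Theorem 1.2]{MS23} is based on the alternative
\begin{equation}\label{alt}
 g(u)<g(p),\quad\text{or}\quad g(v)<g(q),\quad\text{or}\quad
 (g(u),g(v))=(g(p),g(q)).
\end{equation}
It assumes that $g$ is \emph{semi-strictly quasi \Lnat-convex}, meaning that
\eqref{alt} holds for all $p,q\in\dom g$, all integers $\lambda\ge0$, and both
orderings $(u,v)$ of the vectors $(p-\lambda\1)\vee q$ and
$p\wedge(q+\lambda\1)$. Here $\vee$ and $\wedge$ are componentwise maximum and
minimum. Iteration counts for other neighborhoods and other graphs are given by
Moriguchi--Murota--Tamura--Tardella \cite{MMTT}, Tamura--Tsurumi \cite{TT}, and
Hirai \cite{Hirai}. These are sufficiency results, and they rest on additive
convexity inequalities.

We consider the following two conditions. Both concern only pairs
$p,q\in\dom g$ with $g(q)<g(p)$.
\begin{itemize}
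\item[(A)] If $d(p,q)=2$, then the midpoints $u,v$ of $p$ and $q$ satisfy
\[
 \max\{g(u),g(v)\}<g(p)\qquad\text{or}\qquad \min\{g(u),g(v)\}\le g(q).
\]
\item[(B)] There are $\sigma\in\{+1,-1\}$ and an integer $t\ge1$ such that
\[
 g(p+\sigma e_X)<g(p)\qquad\text{for}\quad
 X=\{i\in N\mid \sigma(q(i)-p(i))\ge t\}.
\]
\end{itemize}

\begin{theorem}\label{thm:char}
For $g:\Z^n\to\Rinf$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $g$ satisfies {\rm(A)} and {\rm(B)}.
\item[\rm(b)] For every \Lnat-convex set $D$ and every run of
{\sc SteepestDescent} on $g_D$ from an admissible $p^\circ$, the vector $p_k$
minimizes $g_D$ over $B_k(p^\circ)$ for all $k\ge1$.
\item[\rm(c)] $g_D$ has the geodesic property for every \Lnat-convex set $D$
such that $g_D$ has a minimizer.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:char}.
\end{proof}

The classes treated in \cite{MS14,MS23} are closed under restriction to
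\Lnat-convex sets. By Theorem \ref{thm:char}, conditions (A) and (B) describe
the largest class with this closure property on which the geodesic property
holds. Optimality over balls as in (b) is known for the classes of
\cite{MMTT,TT}, with their respective neighborhoods.
Condition (A) is a local relative of the ordinal forms of submodularity in
\cite{MiSh,MS03,FM}, and proving its necessity on a four-point constraint set
follows an idea of Milgrom--Shannon \cite{MiSh}.

The next theorem shows that Theorem \ref{thm:char} contains the result of
\cite{MS23}, and that the following local part of its hypothesis suffices.
\begin{itemize}
\item[(L)] The alternative \eqref{alt} holds for all $p,q\in\dom g$ with
$d(p,q)=2$ and both orderings $(u,v)$ of their midpoints.
\end{itemize}

\begin{theorem}\label{thm:L}
{\rm(1)} A semi-strictly quasi \Lnat-convex function $g$ satisfies {\rm(L)},
and $\dom g$ is connected.

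\noindent{\rm(2)} If $g$ satisfies {\rm(L)} and $\dom g$ is connected, then $g$
satisfies {\rm(A)} and {\rm(B)}.
\end{theorem}
\begin{proof}
See Section \ref{sec:L}.
\end{proof}

Neither implication can be reversed.

\begin{example}\label{ex:pert}
Let $f(p)=2|p(1)|+|p(2)|$ on $\Z^2$, and let $g=f+w$ with an arbitrary
$w:\Z^2\to[0,1)$. The function $f$ is \Lnat-convex and takes distinct integer
values at neighbors. Since (L) compares only values at neighbors, $g$ satisfies
(L). Now let $w=1/2$ at $(1,2)$ and $(-1,0)$, and $w=0$ elsewhere.
For $p=(1,0)$ and $q=(-1,2)$ we have
\[
 g(p)=2,\qquad g(p\wedge q)=5/2,\qquad g(q)=4,\qquad g(p\vee q)=9/2,
\]
so $g$ is not semi-strictly quasi \Lnat-convex. The same four values show that
the scaled function $x\mapsto g(p+2x)$ violates (A).
\end{example}

\begin{example}
Let $g(p)=p(1)p(2)$ with $\dom g=\Z_+^2$. Condition (L) fails for $(1,0)$ and
$(0,1)$, and $\arg\min g$ is the union of two axes. If $g(q)<g(p)$, then both
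components of $p$ are positive and $q\not\ge p$, so (B) holds with $\sigma=-1$
and $t=1$. Suppose also that $d(p,q)=2$. If $q\le p$, both midpoints have value
less than $g(p)$. Otherwise $p\wedge q$ is a midpoint, and
$g(p\wedge q)\le g(q)$. Hence (A) holds.
\end{example}

When $\dom g$ is \Lnat-convex, the whole characterization is local. There is
also a local criterion for the variant in which only initial vectors of finite
value are allowed.

\begin{theorem}\label{thm:local}
Let $\dom g$ be an \Lnat-convex set.

\noindent{\rm(1)} If {\rm(B)} holds for the pairs with $d(p,q)\le3$, then it
holds for all pairs.

\noindent{\rm(2)} Consider the pairs $(g_D,p^\circ)$ such that $D$ is
\Lnat-convex, $g_D$ has a minimizer, and $p^\circ\in\dom g_D$.
If {\sc SteepestDescent} is exact for those in which $p^\circ$ is at distance
two from $\arg\min g_D$, then it is exact for all of them.
\end{theorem}
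\begin{proof}
See Section \ref{sec:local}.
\end{proof}

The function with values $1,2,1,0$ on $\{0,1,2,3\}$ shows that $3$ cannot be
replaced by $2$ in (1), even under (A). The class described in (2) is strictly
larger than the one given by (A) and (B) on such domains: it contains the
function with values $0,1,2,3$ at $(1,0),(0,0),(0,1),(1,1)$, which violates (A).

The monotone algorithms of \cite{MS14,MS23} extend as well. Algorithm
{\sc SteepestDescentUp} uses the set $\{p+e_X\mid X\subseteq N\}$ instead of
$B_1(p)$ in Step 1.

\begin{theorem}\label{thm:up}
Let $g$ satisfy {\rm(A)} and {\rm(B)}, and let $p^\circ\in\dom g$. The $k$-th
iterate of {\sc SteepestDescentUp} minimizes $g$ over
$\{q\mid p^\circ\le q\le p^\circ+k\1\}$. If some minimizer $p^*$ of $g$
satisfies $p^*\ge p^\circ$, the algorithm returns a minimizer in iteration
$\hat\mu+1$, where $\hat\mu$ is the least value of $\|p^*-p^\circ\|_\infty$
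over all such $p^*$.
\end{theorem}
\begin{proof}
See Section \ref{sec:up}.
\end{proof}

The statement for the decreasing variant follows by passing to $g(-p)$, which
preserves (A) and (B).

\medskip

We next ask whether $\mu(p^\circ)+1$ local minimizations are really needed.
A \emph{local call} at $p$ returns $p$ if $p$ minimizes $g$ over $B_1(p)$, and
otherwise returns some minimizer of $g$ over $B_1(p)$. Each iteration of
{\sc SteepestDescent} makes one such call. Under the geodesic property, with a
unique minimizer, a call reveals the first edge of a shortest path to a fixed
target. We can therefore apply the binary search in graphs of
Emamjomeh-Zadeh--Kempe--Singhal \cite{EKS}. We assume here that $\dom g$ is
known, as it is when $g$ is finite-valued. Let $R$ be a positive integer.

\medskip
\noindent{\bf Algorithm} {\sc MedianSearch}\\
Step 0: Start with $Q:=B_R(p^\circ)$.\\
Step 1: Give up if $Q=\emptyset$. Otherwise choose $p\in\dom g$ minimizing
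$\sum_{q\in Q}d(p,q)$.\\
Step 2: Let $p'$ be the result of a local call at $p$. Return $p$ if $p'=p$.\\
Step 3: Replace $Q$ by $\{q\in Q\mid d(p',q)<d(p,q)\}$ and repeat from Step 1.

\begin{theorem}\label{thm:median}
Suppose that $g$ has a minimizer and that one of the following holds.
\begin{itemize}
\item[\rm(i)] $g$ has the geodesic property and its minimizer is unique.
\item[\rm(ii)] $g$ satisfies {\rm(L)}, $\dom g$ is connected, and ties among
improving vectors in a local call are broken first by the smallest distance
from $p^\circ$ and then by the smallest sum of components.
\end{itemize}
If $R\ge\mu(p^\circ)$, then {\sc MedianSearch} returns a minimizer after at
most $(n+1)\log_2(R+1)+1$ local calls. If no bound on $\mu(p^\circ)$ is known,
$4(n+2)\log_2(\mu(p^\circ)+2)$ calls suffice.
\end{theorem}
\begin{proof}
See Section \ref{sec:median}.
\end{proof}

Case (ii) covers all semi-strictly quasi \Lnat-convex functions. For
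\Lnat-convex functions, a logarithmic dependence on the distance is also
obtained by scaling (see \cite[Section 10.3]{Mbook}). That method minimizes
over dilated neighborhoods and uses closedness of the class under scaling,
which fails here by Example \ref{ex:pert}. Note that Theorem \ref{thm:median}
bounds only the number of calls: the set $Q$ is exponentially large, and we
claim no polynomial bound on the remaining work.

Our last theorem gives lower bounds. They hold already for the \Lnat-convex
functions
\begin{equation}\label{hard}
 g(p)=d(p,q)\quad(p\in\Z^n),\qquad\text{with unknown } q\in\{0,1,\dots,R\}^n,
\end{equation}
which satisfy (i) and $\mu(0)\le R$.

\begin{theorem}\label{thm:lower}
Consider an algorithm that accesses a function \eqref{hard} only through at
most $T$ local calls, at vectors of its choice, with ties broken by an
adversary.

\noindent{\rm(1)} If it is deterministic and always outputs $q$, then
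$T\ge\min\{R,n\}$.

\noindent{\rm(2)} If it is randomized and outputs $q$ with probability at least
$1/2$, then for every positive integer $s$,
\[
 T\ \ge\ \frac{n}{2s+2}\,\log_2\frac{R+1}{6(n+1)^{1+1/s}} .
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

Since {\sc SteepestDescent} reaches the minimizer within $R$ calls, the optimal
deterministic number of calls in case (i) is exactly $R$ for $R\le n$. For fixed
$\varepsilon>0$ and $R\ge(6n+6)^{1+\varepsilon}$, taking
$s=\lceil2/\varepsilon\rceil$ shows that the optimal number is
$\Theta(n\log R)$, with or without randomization. Between these ranges, our
bounds determine the deterministic optimum only up to a factor $O(\log n)$.

\section{Proofs}

It is convenient to add a coordinate. Let $V=\{0\}\cup N$. We identify
$p\in\Z^n$ with $(0,p)\in\Z^V$, and we identify vectors of $\Z^V$ that differ by
a constant vector. Then
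\[
 d(p,q)=\max_{i\in V}\{q(i)-p(i)\}-\min_{i\in V}\{q(i)-p(i)\},
\]
and each neighbor of $p$ is $p+e_X$ for a unique set
$\emptyset\ne X\subsetneq V$. The \Lnat-convex sets are the nonempty sets
described by inequalities $p(i)-p(j)\le c$ with $i,j\in V$. They include the
balls $B_k(p)$ and are closed under nonempty intersection.
The formula for $d$ also gives, for $p\ne q$,
\begin{equation}\label{closer}
 \arg\max(q-p)\subseteq X\subseteq V\setminus\arg\min(q-p)
 \ \Longrightarrow\ d(p+e_X,q)=d(p,q)-1 .
\end{equation}

We use two elementary lemmas. Given $p,q$ with $d(p,q)=k$, represent $q-p$ by
the vector $z\in\Z^V$ with minimum component $0$, and define
\[
 Y_t=\{i\in V\mid z(i)\ge t\},\qquad
 H(p,q)=\Bigl\{\,p+\sum_{t\in J}e_{Y_t}\Bigm| J\subseteq\{1,\dots,k\}\Bigr\}.
\]

\begin{lemma}\label{lem:hull}
$H(p,q)$ is the smallest \Lnat-convex set containing $p$ and $q$. Its element
$r$ given by $J$ satisfies $d(p,r)=|J|$ and $d(r,q)=k-|J|$. If $k=2$, the
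midpoints of $p$ and $q$ are $p+e_{Y_1}$ and $p+e_{Y_2}$.
\end{lemma}
\begin{proof}
A vector $p+y$ belongs to every \Lnat-convex set containing $p$ and $q$ if and
only if
\[
 0\le y(i)-y(j)\le z(i)-z(j)\qquad\text{whenever } z(i)\ge z(j),
\]
and these inequalities themselves describe an \Lnat-convex set. They say that
$y$ is constant on each set where $z$ is constant, and that from one value of
$z$ to the next, $y$ increases by at least zero and at most as much as $z$.
This is equivalent to $p+y\in H(p,q)$. The distances follow from
$V\ne Y_1\supseteq\dots\supseteq Y_k\ne\emptyset$. The last claim is immediate
in each of the cases $z(0)=0,1,2$.
\end{proof}

In these terms, (B) reads: \emph{if $p,q\in\dom g$ and $g(q)<g(p)$, then $p$
has a neighbor in $H(p,q)$ with value less than $g(p)$.}
Lemma \ref{lem:hull} also shows that (A) and (B) are inherited by $g_D$ for
every \Lnat-convex set $D$.

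\begin{lemma}\label{lem:dist}
Let $u,v$ be the midpoints of $p$ and $q$. For every $r\in\Z^n$,
\[
 d(r,u)+d(r,v)\le d(r,p)+d(r,q).
\]
\end{lemma}
\begin{proof}
We may assume $r=0$. Put $a=\|p\|_\infty^++\|q\|_\infty^+$. The values of
$\|\cdot\|_\infty^+$ at the upper and lower midpoints are at most
$\lceil a/2\rceil$ and $\lfloor a/2\rfloor$, respectively, so their sum is at
most $a$. The same argument for $-p$ and $-q$ handles $\|\cdot\|_\infty^-$.
\end{proof}

Lemma \ref{lem:dist} is the discrete midpoint convexity of $d(r,\cdot)$, which
is equivalent to its \Lnat-convexity \cite[Theorem 7.7]{Mbook}.

\subsection{Proof of Theorem \ref{thm:char}}\label{sec:char}

{\bf [(a) $\Rightarrow$ (b)]}\quad
Since $g_D$ inherits (A) and (B), we may assume $D=\Z^n$. The case $k=1$ is the
definition of $p_1$. Suppose that $x=p_k$ minimizes $g$ over $B_k(p^\circ)$, and
let $y=p_{k+1}$. Then $y$ minimizes $g$ over $B_1(x)$, whether or not the
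algorithm has terminated.

Assume that $B_{k+1}(p^\circ)$ contains a vector with value less than $g(y)$.
This ball is \Lnat-convex and contains $y$. By (B), it therefore contains a
neighbor $q$ of $y$ with
\[
 g(q)<g(y)\le g(x).
\]
As $q\notin B_1(x)$, we have $d(x,q)=2$. Both midpoints of $x$ and $q$ lie in
$B_1(x)$, so both have value at least $g(y)>g(q)$. By Lemma \ref{lem:dist},
their distances from $p^\circ$ sum to at most $2k+1$. Hence one of them lies in
$B_k(p^\circ)$ and has value at least $g(x)$. This contradicts (A) for $(x,q)$.

\medskip\noindent
{\bf [(b) $\Rightarrow$ (c)]}\quad
Let $m$ be the distance from $p^\circ$ to $\arg\min g_D$. The case $m=0$ is
trivial. Otherwise $p_m$ is a minimizer by (b). For $k<m$, the vector $p_k$ is
not a minimizer, because it lies in $B_k(p^\circ)$. Thus the algorithm makes
exactly $m$ updates and returns $p_m$ in iteration $m+1$.

\medskip\noindent
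{\bf [(c) $\Rightarrow$ (a)]}\quad
Let $p,q\in\dom g$ with $g(q)<g(p)$, and take the finite set $D=H(p,q)$. A run
on $g_D$ from $p$ cannot stop at $p$, and this gives (B).

Suppose that $d(p,q)=2$ and that (A) fails. We can name the midpoints so that
$g(v)\ge g(p)$ and $g(u)>g(q)$. Then $q$ is the unique minimizer of $g$ on
$D=\{p,u,v,q\}$, and $u\ne v$ by (B). Write $u=p+e_X$ and $v=p+e_Y$, where
$X,Y$ are distinct, nested, nonempty proper subsets of $V$. Take
\[
 p^\circ=p+e_Y-e_X ,
\]
which is a neighbor of $p$ and hence admissible. We have $q-p^\circ=2e_X$ and
$u-p^\circ=2e_X-e_Y$. The set of components of the latter vector is
$\{-1,0,1\}$ if $X\subsetneq Y$, and $\{0,1,2\}$ if $Y\subsetneq X$. Therefore
\[
 d(p^\circ,q)=d(p^\circ,u)=2 .
\]
It follows that $p^\circ\notin D$, since $D\subseteq B_1(u)$, and that $p$
minimizes $g_D$ over $B_1(p^\circ)$. Some run thus moves first to $p$, and it
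needs at least two more updates to reach $q$. This contradicts exactness.

\subsection{Proof of Theorem \ref{thm:L}}\label{sec:L}

{\bf [Part (1)]}\quad
Let $p,q\in\dom g$ with $d(p,q)=2$. After interchanging $p$ and $q$ if
necessary, $p-q$ belongs to $\{-1,0,1\}^n$ or to $\{0,1,2\}^n$. The vectors
$(p-\lambda\1)\vee q$ and $p\wedge(q+\lambda\1)$ are the midpoints, with
$\lambda=0$ in the first case and $\lambda=1$ in the second. This gives (L).

For connectedness, let $p,q\in\dom g$ with $d(p,q)\ge2$, named so that $p-q$ has
a positive component. For $\lambda=\max_{i\in N}\{p(i)-q(i)\}-1$, the two
vectors above are $q+e_Y$ and $p-e_Y$, where $Y\subseteq N$ is the set on which
this maximum is attained. By \eqref{alt}, one of them lies in $\dom g$. It is a
neighbor of one of $p,q$ and has distance $d(p,q)-1$ from the other. Induction
on $d(p,q)$ yields a path from $p$ to $q$ in $\dom g$.

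\medskip\noindent
{\bf [Part (2)]}\quad
Let $p,q\in\dom g$ be at distance two, with midpoints $u,v$ in either order.
Applying \eqref{alt} to both orderings, we obtain
\begin{align}
 v\notin\dom g\ &\Longrightarrow\ g(u)<\min\{g(p),g(q)\},\label{L1}\\
 g(u)\ge\max\{g(p),g(q)\}\ &\Longrightarrow\ g(v)\le\min\{g(p),g(q)\}.\label{L2}
\end{align}
Condition (A) follows from \eqref{L2}. Condition (B) follows from the next
lemma: for the path given there, $g(x_1)\ge g(p)$ would imply $g(q)\ge g(p)$.

\begin{lemma}\label{lem:path}
Suppose that $g$ satisfies {\rm(L)} and $\dom g$ is connected. Any distinct
$p,q\in\dom g$ are joined by a path $p=x_0,x_1,\dots,x_k=q$ in
$H(p,q)\cap\dom g$ such that, for $0<l<k$,
\[
 g(x_{l-1})\le g(x_l)\ \Longrightarrow\ g(x_l)\le g(x_{l+1}).
\]
\end{lemma}

The removal of peaks in the following proof is the device used by
Bandelt--Chepoi \cite{BC} for weakly peakless functions on graphs (see also
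\cite{BCCV}). The additional point here is that the path must lie in $H(p,q)$,
although $\dom g$ need not be \Lnat-convex.

\begin{proof}
Write the steps of a path as $x_l-x_{l-1}=e_{X_l}$ with
$\emptyset\ne X_l\subsetneq V$. Among the finitely many shortest paths from $p$
to $q$ within $\dom g$, call those maximizing $\sum_l|X_l|^2$ \emph{tight}.

On a tight path $d(x_{l-1},x_{l+1})=2$. By Lemma \ref{lem:hull}, the midpoints
of this pair are $x_{l-1}+e_{X_l\cap X_{l+1}}$ and
$x_{l-1}+e_{X_l\cup X_{l+1}}$, and by \eqref{L1} at least one lies in $\dom g$.
If $X_l$ and $X_{l+1}$ were incomparable under inclusion, replacing $x_l$ by
that midpoint would increase $\sum_l|X_l|^2$. So consecutive steps are
comparable, and $x_l$ is itself a midpoint. Replacing $x_l$ by the other
midpoint interchanges $X_l$ and $X_{l+1}$; we call this the \emph{swap} at $l$.
Say that $x_l$ is a \emph{peak} if $g(x_l)$ is at least as large as both
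$g(x_{l-1})$ and $g(x_{l+1})$, and larger than one of them.
From \eqref{L1} and \eqref{L2} we get two facts.
\begin{itemize}
\item[(S1)] Either the swap at $l$ gives a tight path, or
$g(x_l)<\min\{g(x_{l-1}),g(x_{l+1})\}$.
\item[(S2)] The swap at a peak gives a tight path with smaller $\sum_l g(x_l)$.
\end{itemize}

Suppose that some tight path has incomparable steps $X_i,X_j$ with $i<j$. Choose
the path and the indices to minimize $j-i$ and, subject to this,
$\sum_l g(x_l)$. Then $j-i\ge2$. A swap at $i$ or at $j-1$ would bring the two
steps closer together, so (S1) gives
\[
 g(x_i)<g(x_{i+1}),\qquad g(x_{j-1})<g(x_{j-2}).
\]
Hence the first vector $x_l$ of largest value among $x_i,\dots,x_{j-1}$
satisfies $i<l<j-1$ and is a peak. The swap at $l$ leaves $X_i$ and $X_j$ in
place, so (S2) contradicts our choice.

Thus the steps of every tight path form a chain. Since they sum to $q-p$, they
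are the sets $Y_t$ in some order, and the path lies in $H(p,q)$. By (S2), a
tight path minimizing $\sum_l g(x_l)$ has no peak, and so it has the required
property.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:local}

{\bf [Part (1)]}\quad
Let $(p,q)$ violate (B) with $k=d(p,q)$ as small as possible. Clearly $k\ge2$,
and we have to show $k\le3$. Put $H=H(p,q)\subseteq\dom g$. Every
$r\in H\setminus\{q\}$ satisfies $d(p,r)<k$ and $H(p,r)\subseteq H$. The
minimality of $k$ therefore implies
\begin{equation}\label{second}
 g(q)<g(p)\le g(r)\qquad(r\in H\setminus\{q\}).
\end{equation}
Let $r_1$ have the least value among the neighbors of $p$ in $H$. Since
$d(r_1,q)=k-1$, we can apply (B) repeatedly toward $q$. This gives a path
$r_1,r_2,\dots,r_k=q$ in $H$ with strictly decreasing values and with
$d(r_l,q)=k-l$, hence $d(p,r_l)=l$. If $k\ge4$, then $g(r_2)>g(r_3)\ge g(p)$ by
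\eqref{second}. Now (B) for $(r_2,p)$ gives a common neighbor of $r_2$ and $p$
in $H$ with value less than $g(r_2)<g(r_1)$. This contradicts the choice of
$r_1$.

\medskip\noindent
{\bf [Part (2), Step 1: proof of (B)]}\quad
If (B) fails, take $p,q,H,r_1$ as above, so that $k\in\{2,3\}$. By
\eqref{second}, $q$ is the unique minimizer of $g_H$. If $k=2$, a run on $g_H$
from $p$ stops at once. If $k=3$, then $d(r_1,q)=2$, and $p$ minimizes $g_H$
over $B_1(r_1)$ by \eqref{second}. So some run from $r_1$ stops at $r_1$ or
moves to $p$. Both cases contradict the hypothesis.

\medskip\noindent
{\bf [Part (2), Step 2: a triangle property]}\quad
We need a form of the triangle condition of metric graph theory (see
\cite{BCCV}). Let $D$ be \Lnat-convex, $p^\circ\in D$, and $k\ge1$. We claim
that for neighbors $x,z\in D\cap B_k(p^\circ)$ there is a vector
\begin{equation}\label{triangle}
 r\in D\cap B_{k-1}(p^\circ)\cap B_1(x)\cap B_1(z).
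\end{equation}
Assume $p^\circ=0$, and represent $x$ and $z$ in $\{0,\dots,k\}^V$ with minimum
component $0$. The components of $z-x$ differ by at most one, and they include a
nonnegative and a nonpositive number. By the symmetry between $x$ and $z$, we
may thus assume $z-x\in\{0,1\}^V$. Define $r(i)=\min\{x(i),k-1\}$ for $i\in V$.
Then $r\in H(0,x)\subseteq D$ and $r\in B_{k-1}(0)$. Since $x(i)=k$ implies
$z(i)=k$, both $x-r$ and $z-r$ lie in $\{0,1\}^V$. This proves the claim.

\medskip\noindent
{\bf [Part (2), Step 3: induction]}\quad
We may assume $D\subseteq\dom g$. As in the proof of (b) $\Rightarrow$ (c), it
suffices to show that $p_k$ minimizes $g$ over $D\cap B_k(p^\circ)$ for all
$k\ge1$. This is clear for $k=1$. Suppose that it holds for $x=p_k$ and fails
for $y=p_{k+1}$. As in Section \ref{sec:char}, condition (B) gives
$q\in D\cap B_{k+1}(p^\circ)$ with $g(q)<g(y)\le g(x)$ and $d(x,q)=2$, and some
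midpoint $z$ of $x$ and $q$ lies in $D\cap B_k(p^\circ)$.

Take $r$ as in \eqref{triangle} and put $D'=D\cap B_2(r)$. This set is finite
and \Lnat-convex, and it contains $r,x,y$ and $q$. Since
$B_1(r)\subseteq B_k(p^\circ)$, the vector $x$ minimizes $g_{D'}$ over $B_1(r)$.
As $g(q)<g(x)$, the distance from $r$ to $\arg\min g_{D'}$ is exactly two.
Moreover, $y$ minimizes $g_{D'}$ over $B_1(x)$. So some run on $g_{D'}$ from $r$
visits $x$ and then $y$, unless it stops earlier. None of $r,x,y$ is a minimizer
of $g_{D'}$, which contradicts the hypothesis.

\subsection{Proof of Theorem \ref{thm:up}}\label{sec:up}

We work in $\Z^n$ and put $C_k=\{q\mid p^\circ\le q\le p^\circ+k\1\}$. The first
assertion is trivial for $k=0$. Suppose that the $k$-th iterate $x$ minimizes
$g$ over $C_k$, but the next iterate $y$ does not minimize $g$ over $C_{k+1}$.
By (B), $y$ has a neighbor $q\in C_{k+1}$ with $g(q)<g(y)\le g(x)$.

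The choice of $y$ excludes $x\le q\le x+\1$, and the optimality of $x$ excludes
$q\le x$. Hence $d(x,q)=2$ and $q-x$ has a positive component, so that
$-\1\le q-x\le2\cdot\1$. The upper midpoint $u$ of $x$ and $q$ thus satisfies
$x\le u\le x+\1$, while the lower midpoint $v$ lies in $C_k$. It follows that
$g(u)\ge g(y)>g(q)$ and $g(v)\ge g(x)>g(q)$, contrary to (A).

The number of iterations follows because $\hat\mu$ is the least $k$ for which
$C_k$ contains a minimizer of $g$.

\subsection{Proof of Theorem \ref{thm:median}}\label{sec:median}

{\bf [Case (i)]}\quad
We repeat the halving argument of \cite{EKS}. Let $Q'$ be the set formed in
Step 3. When $p$ is replaced by $p'$, the distance to each element of $Q'$ drops
by one, and the distance to each other element of $Q$ grows by at most one.
Since $p'\in\dom g$, the sum of these distances cannot drop. Hence
$|Q'|\le|Q|/2$. Every vector of $B_R(0)$ has a representative in
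$\{0,\dots,R\}^V$, so initially $|Q|\le(R+1)^{n+1}$. The algorithm therefore
makes at most $(n+1)\log_2(R+1)+1$ calls, for any $R$.

By the geodesic property, a vector returned in Step 2 is the minimizer $p^*$,
and otherwise $d(p',p^*)<d(p,p^*)$. If $R\ge\mu(p^\circ)$, then $p^*$ stays in
$Q$ throughout, and the algorithm does not give up.

If no bound is known, we try $R=2^{2^j}-1$ for $j=0,1,2,\dots$. Trial $j$ makes
at most $(n+2)2^j$ calls, and the last trial has
$2^j\le2\log_2(\mu(p^\circ)+2)$. Summing over the trials gives the stated bound.

\medskip\noindent
{\bf [Case (ii)]}\quad
Compare the vectors of $\dom g$ by the lexicographic order of the triples
\[
 \Bigl(g(p),\ d(p^\circ,p),\ \sum_{i\in N}p(i)\Bigr).
\]
A countable totally ordered set embeds in $\RR$, so these comparisons are those
of a function $G:\Z^n\to\Rinf$ with $\dom G=\dom g$. Each of the three
components satisfies (L): the first by assumption, the second by Lemma
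\ref{lem:dist}, and the third by linearity. Given $p,q,u,v$ as in (L), consider
the first component, if any, for which the pair of equalities in \eqref{alt}
fails. It satisfies one of the two strict inequalities, and then so does $G$.
If there is no such component, $G$ satisfies the equalities.
Thus $G$ satisfies (L).

The function $G$ attains its minimum among the finitely many minimizers of $g$
at distance $\mu(p^\circ)$ from $p^\circ$. If $G$ had two minimizers, it would
be constant on the path between them given by Lemma \ref{lem:path}. This is
impossible, since neighbors have different sums of components. By Theorems
\ref{thm:char} and \ref{thm:L}, $G$ therefore satisfies (i).

With the prescribed tie-breaking, a run of {\sc MedianSearch} on $g$ agrees
with a run on $G$ until it returns a vector, which minimizes $g$ by (B).
The bounds of case (i) thus apply.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

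We represent all vectors with $0$-th component zero. For the function
\eqref{hard}, every $p+e_X$ with $X$ as in \eqref{closer} is a correct reply to
a call at $p\ne q$.

\medskip\noindent
{\bf [Part (1)]}\quad
Suppose that $T<\min\{R,n\}$. After $t\le T$ calls, the adversary has a set
$U\subseteq N$ with $|U|\ge n-t$ and has fixed the components of $q$ outside
$U$. It ensures that all replies so far are correct for every choice of
$q(i)\in\{0,\dots,R-t\}$, $i\in U$. Initially $U=N$.

Suppose that call $t+1$ is made at $p$. Let $\bar q$ be the largest remaining
choice of $q$, and take $i^*\in V$ maximizing $\bar q(i)-p(i)$. The adversary
fixes $q(i^*)=\bar q(i^*)$, deletes $i^*$ from $U$ if it is there, and lowers
the upper bound on $U$ to $R-t-1$. Now $X=\arg\max(q-p)$ is disjoint from $U$
and is the same set for every remaining $q$. As $U\ne\emptyset$, the vector
$q-p$ is not constant, and $p+e_X$ is a correct reply by \eqref{closer}.

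When the algorithm stops, $U$ is nonempty and the upper bound is at least one.
At least two choices of $q$ remain, and the output is wrong for one of them.

\medskip\noindent
{\bf [Part (2), Step 1: the adversary]}\quad
The adversary draws $q$ uniformly from $\{0,\dots,R\}^n$. Besides its replies,
it makes certain announcements, which serve only the analysis. It keeps a
partition of $V$ into \emph{blocks}, initially singletons. On a call at $p$ it
puts $z=q-p$ and proceeds as follows.

As long as there are $s+1$ indices in distinct blocks at which $z$ takes the
same value, it announces the lexicographically first such set and merges the
blocks concerned. Each announcement reduces the number of blocks by $s$, so
there are at most $n/s$ announcements in the entire run. By induction, the calls
and announcements determine $q(i)-q(j)$ whenever $i$ and $j$ are in the same
block.

Then it replies. If $p=q$, the reply is $p$. Otherwise let $\mathcal F$ be the
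family of sets $X\subseteq V$ such that, for every block $C$,
\[
 \begin{cases}
 X\cap C\in\{\emptyset,C\}&\text{if $z$ is constant on $C$},\\
 X\cap C=\arg\max_{i\in C}z(i)&\text{otherwise}.
 \end{cases}
\]
This family depends only on the differences of $z$ within blocks, so it is
determined by the calls and announcements. On a block where $z$ is not constant,
every $X\in\mathcal F$ meets the requirement of \eqref{closer}. A block on which
$z$ is constant cannot meet both $\arg\max z$ and $\arg\min z$, and each of
these two sets meets at most $s$ blocks. Hence at least $4^{-s}|\mathcal F|$
members of $\mathcal F$ meet the requirement of \eqref{closer}. The adversary
chooses one such $X$ uniformly at random and replies $p+e_X$.

\medskip\noindent
{\bf [Part (2), Step 2: the probability of success]}\quad
By fixing the random choices of the algorithm, we may assume that it is
deterministic and succeeds with probability at least $1/2$ against this
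adversary. A \emph{transcript} is the sequence of announcements and replies in a
run. It determines the calls and the output. We give the messages the weights
\[
 \frac{1}{3(n+1)^{s+1}}\ \text{ for an announcement},\qquad
 \frac13\ \text{ for the reply $p$},\qquad
 \frac1{3|\mathcal F|}\ \text{ for another reply}.
\]
The weight of a message is determined by it and the preceding messages, without
reference to $q$. After any partial transcript, the weights of all possible next
messages sum to at most one. So, if $\pi(\tau)$ is the product of the weights in
a complete transcript $\tau$, then $\sum_\tau\pi(\tau)\le1$.

Given $q$ and the preceding messages, each reply other than $p$ has probability
at most $4^s/|\mathcal F|$. Therefore, for all $q$ and $\tau$,
\[
 \Pr[\tau\mid q]\le K\pi(\tau),\qquad\text{where}\quad
 K=(3\cdot4^s)^T\bigl(3(n+1)^{s+1}\bigr)^{n/s}.
\]
The output for a given transcript is correct for at most one $q$. The
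probability of success is thus at most $K/(R+1)^n$, and we obtain
\[
 (R+1)^n\le2K\le2^{(2s+2)T}\bigl(6(n+1)^{1+1/s}\bigr)^n .
\]
Taking logarithms completes the proof.

\end{document}
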